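\documentclass[aps]{revtex4-2}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\OIP}{{\rm OIP}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Sharp and Parallel Quantum Algorithm for the Oracle Identification Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The oracle identification problem asks us to recover an $n$-bit string by querying its bits, when the string is one of $M$ known candidates. Its worst-case quantum query complexity was determined up to a constant factor by Kothari, and Taghavi gave a simpler proof of the upper bound. We determine it up to an additive term: it equals $\sqrt{k(n-k)}\pm O(\sqrt n)$, where $k\le n/2$ solves $nh(k/n)=\ln M$ and $h$ is the binary entropy in nats. Our algorithm also parallelizes optimally. With $p$ queries in each step it takes $\sqrt{k(n-k)}/p+O(\sqrt{n/p})$ steps. This is optimal up to a constant factor for every $p\le n$, and up to a factor $1+o(1)$ when $p=o(k)$.
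\end{abstract}

\maketitle

\section{Introduction}

Let $C\subseteq\{0,1\}^n$ be a known set of $M$ strings, and let one of them, $x$, be hidden in the oracle $O_x\ket{j,b}=\ket{j,b\oplus x_j}$. The oracle identification problem $\OIP(C)$ is the task of recovering $x$. A \emph{$p$-parallel} quantum algorithm~\cite{Zal99,JMW17} alternates unitaries that do not depend on $x$ with applications of $O_x^{\otimes p}$, and we call each application a \emph{step}. Ordinary query algorithms are the case $p=1$.

We write $Q_\epsilon^{p\|}(\OIP(M,n))$ for the least $T$ such that, for every $C$ of size $M$, some $p$-parallel algorithm with $T$ steps identifies every $x\in C$ with probability at least $1-\epsilon$. We omit $\epsilon$ when it is $1/3$, and we omit $p$ when it is $1$.

Following the work of Ambainis et al.~\cite{AIK04,AIK07}, Kothari~\cite{Kot14} proved that for $n<M\le 2^n$,
\begin{equation}\label{eq:kothari}
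Q\big(\OIP(M,n)\big)=\Theta\left(\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\right),
\end{equation}
where $\log$ is to base $2$. Taghavi~\cite{Tag21} rederived the upper bound from a span program built on a classical decision tree, extending the method of~\cite{LL16,BT20}. Optimal weights for such span programs were later found in~\cite{CMP22}, and the largest gaps between classical and quantum identification were recently settled in~\cite{AGM26}. To our knowledge, \eqref{eq:kothari} is still the best general bound in terms of $M$ and $n$.

Both proofs of~\eqref{eq:kothari} leave two questions open. The first is the constant. Both proofs end with a generic conversion of an adversary solution or a span program into an algorithm, and this conversion loses a constant factor. For $M=2^n$ the answer is known to be $n/2+\Theta(\sqrt n)$, by results of van Dam~\cite{vD98} and Farhi et al.~\cite{FGGS99}. The second question is parallelism. Both algorithms perform a chain of searches, each of which needs the outcome of the one before. Parallel bounds are known for special sets. Zalka~\cite{Zal99} showed that identifying a string of Hamming weight one takes $\Theta(\sqrt{n/p})$ steps. For locating $k$ marked items, Grover and Radhakrishnan~\cite{GR04} gave upper and lower bounds that differ by a factor of at most $O(\sqrt{\log p})$.

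In this paper we answer both questions with one algorithm. Let $h(q)=-q\ln q-(1-q)\ln(1-q)$.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a constant $K$ with the following property. Let $n<M\le 2^n$ and $1\le p\le n$, and let $k\in(0,n/2]$ be the real number with $nh(k/n)=\ln M$. Then
\begin{equation}\label{eq:main}
\frac{\sqrt{k(n-k)}}{p}-\frac{K\sqrt n}{p}\;\le\; Q_\epsilon^{p\|}\big(\OIP(M,n)\big)\;\le\;\frac{\sqrt{k(n-k)}}{p}+K\sqrt{\frac np}\,.
\end{equation}
Moreover, $Q^{p\|}(\OIP(M,n))=\Theta\big(\sqrt{kn}/p+\sqrt{n/p}\big)$.
\end{theorem}

Since $k=\Theta\big(\log M/(\log(n/\log M)+1)\big)$, the case $p=1$ implies~\eqref{eq:kothari}. It also gives the constant whenever $M$ is superpolynomial in $n$. For $n^{\omega(1)}\le M\le 2^{o(n)}$ we get
\begin{equation}
Q\big(\OIP(M,n)\big)=(1+o(1))\sqrt{\frac{n\log M}{\log(n/\log M)}}\,,
\end{equation}
and for $M=2^{n/2}$ we get $(0.3129\ldots)n\pm O(\sqrt n)$. The leading term does not depend on $\epsilon$, so the optimal success probability rises from $0.01$ to $0.99$ within $O(\sqrt n)$ queries. The case $M=2^n$ shows that the additive term cannot be replaced by $o(\sqrt n)$. Finally, taking $p=\lceil k\rceil$ shows that the $O(\sqrt{kn})$ queries in~\eqref{eq:kothari} can be arranged in only $O(\sqrt{n/k})$ steps, for every set $C$.

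As in~\cite{Tag21}, the proof has two parts. In Section~\ref{sec:convert} we turn a classical description of an algorithm into a quantum algorithm, here with no loss in the leading constant. In Section~\ref{sec:main} we construct such a description for an arbitrary $C$, and we prove the lower bound using Hamming balls.

\section{Priced decision trees to quantum algorithms}\label{sec:convert}

Consider a classical algorithm that reads $x$ one block at a time, following a partition $[n]=J_1\cup\dots\cup J_r$. A node at level $i$ of its decision tree is an assignment $v$ to the bits in $J_1\cup\dots\cup J_{i-1}$. The guessing algorithms of~\cite{LL16,BT20,Tag21} name a likely answer for each query. We instead put a price on each of the two answers, so that a likely answer can be made cheap if the other is made expensive.

For $0<a\le 1/2$, call a pair of real numbers $(c_0,c_1)$ \emph{$a$-admissible} if
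\begin{equation}
c_0\ge a,\qquad c_1\ge a,\qquad c_0c_1\ge\tfrac14 .
\end{equation}
The $a$-admissible pairs form a convex set that contains $(\frac12,\frac12)$. A \emph{priced decision tree} consists of a partition as above, a \emph{floor} $a_i\in(0,1/2]$ for each block $J_i$, and an $a_i$-admissible pair $\big(c_j(0|v),c_j(1|v)\big)$ for each $j\in J_i$ and each node $v$ at level $i$. The \emph{price} of a string $x$ is
\begin{equation}
P(x)=\sum_{i=1}^r\sum_{j\in J_i}c_j\big(x_j\,\big|\,x_{J_1\cup\dots\cup J_{i-1}}\big).
\end{equation}

\begin{theorem}\label{thm:convert}
Consider a priced decision tree with floors $a_1,\dots,a_r$, and let $a=\min_i a_i$. Let $P>0$, $\delta\in(0,1]$, $\epsilon\in(0,1)$, and let $p$ be a positive integer. There is a $p$-parallel quantum algorithm that outputs $x$ with probability at least $1-\epsilon$ whenever $P(x)\le P$, and whose number of steps is at most
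\begin{equation}
\frac{(1+\delta)P}{p}+O\left(\frac1\epsilon\left[\frac1p\sqrt{\frac Pa}+\ln\frac2\delta\,\sum_{i=1}^r\frac1{a_i}\right]\right).
\end{equation}
The implied constant is absolute.
\end{theorem}

We first describe the idea. Suppose that a query were charged only the squared norm of the part of the state on which it acts. This is the quantum Las Vegas complexity of Belovs and Yolcu~\cite{BY23}, and $c_0c_1\ge1/4$ is their adversary condition for reading one bit $y$ at cost about $c_y$. With this accounting, reading $x$ costs about $P(x)$. In a real algorithm, however, branches that make different numbers of queries finish at different times, and then they fail to interfere. We therefore start the computation at a superposition of times, spread more widely than the fluctuations in the number of queries. These fluctuations add in quadrature over the bits, so the required spread is a lower-order term. Wave packets were used for a query problem in~\cite{FGG08}, and superposed clocks are used to implement transducers in~\cite{BJY24,Low26}. What we need in addition is a precise estimate of the time at which the packet arrives.

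We begin with a single bit $y$. To record the number of queries, we attach a phase $e^{\ii\omega}$ to each of them and put
\begin{equation}
Z_y(\omega)=\ket0\bra0+(-1)^ye^{\ii\omega}\ket1\bra1 .
\end{equation}
The circuit in the next lemma is a sequence of weak queries, in the spirit of interaction-free measurement~\cite{KWH95,LL16}.

\begin{lemma}\label{lem:bit}
Let $(c_0,c_1)$ be $a$-admissible and let $\delta\in(0,1]$. There are $R=O(a^{-1}\ln(2/\delta))$, one-qubit unitaries $U_0,\dots,U_R$, and numbers $0\le\ell_y\le(1+\delta)c_y$ such that, for $y\in\{0,1\}$ and all real $\omega$,
\begin{equation}\label{eq:bit}
\Big|\bra{y}U_RZ_y(\omega)U_{R-1}\cdots U_1Z_y(\omega)U_0\ket0-e^{\ii\omega\ell_y}\Big|\le\frac{4c_y}{a}\,\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
The matrices $Z_0(\omega)$ and $Z_1(\omega)$ differ by a Pauli $Z$. Absorbing it into the unitaries and flipping the output exchanges the two values of $y$, so we may assume $c_0\le c_1$. Put $w=\min\{1,2c_0\}$. Then $w\ge2a$, $c_0\ge w/2$ and $c_1\ge1/(2w)$.

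Given angles $0=\theta_0\le\theta_1\le\dots\le\theta_R=\pi/2$, define for $1\le t\le R$
\begin{equation}
u_{0,t}=\frac{\theta_t-\theta_{t-1}}2,\qquad u_{1,t}=\frac{\theta_t+\theta_{t-1}}2,\qquad s_{y,t}=\sin u_{y,t}.
\end{equation}
We choose the unitaries so that, when $\omega=0$, the state before the $t$-th query is $\cos u_{y,t}\ket0+\sin u_{y,t}\ket1$ and the final state is $\ket y$. A suitable $U_0$ exists because $u_{0,1}=u_{1,1}$. After the $t$-th query the two states have angles $u_{0,t}$ and $-u_{1,t}$, which differ by $\theta_t$. For $t<R$ we also have $u_{1,t+1}-u_{0,t+1}=\theta_t$, so a suitable $U_t$ exists. For $t=R$ the two states are orthogonal, so a suitable $U_R$ exists. Set
\begin{equation}
\ell_y=\sum_ts_{y,t}^2,\qquad \kappa_y=\sum_ts_{y,t}.
\end{equation}

We now fix the angles. Let $\rho=\frac{1-w}{1+w}\le e^{-2w}$, let $R_1=\lceil1/w\rceil\le 2/w$, and let $R=R_1+\lceil\frac1{2w}\ln\frac4{\sqrt\delta}\rceil$. Put
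\begin{equation}
\theta_t=2\arctan\rho^{R-t}\quad(R_1\le t\le R),\qquad \theta_t=\frac t{R_1}\,\theta_{R_1}\quad(0\le t<R_1),
\end{equation}
with the convention $0^0=1$. Then $\theta_{R_1}\le\sqrt\delta/2$.

For $t\le R_1$ we have $s_{0,t}\le\sqrt\delta/(4R_1)$ and $s_{1,t}\le\sqrt\delta/2$. These terms contribute at most $\delta w/16$ to $\ell_0$, at most $\delta/(2w)$ to $\ell_1$, and at most $1/w$ to $\kappa_1$. For $t>R_1$, the relation $\tan(\theta_{t-1}/2)=\rho\tan(\theta_t/2)$ gives $s_{0,t}=ws_{1,t}$. Also, $2s_{0,t}s_{1,t}=\cos\theta_{t-1}-\cos\theta_t$ telescopes, so $\sum_{t>R_1}s_{0,t}s_{1,t}\le1/2$. Hence the terms with $t>R_1$ contribute at most $w/2$ to $\ell_0$ and at most $1/(2w)$ to $\ell_1$. This proves $\ell_y\le(1+\delta)c_y$. Furthermore, $\kappa_0\le\sum_tu_{0,t}=\pi/4$ and $\kappa_1\le 1/w+\kappa_0/w\le2/w$. In both cases $\kappa_y^2\le4c_y/a$.

It remains to estimate the amplitude in~\eqref{eq:bit}. Fix $y$, and let $V_t$ be the part of the circuit that precedes the $t$-th query, at $\omega=0$. The projector $\Pi_t=V_t^\dagger\ket1\bra1V_t$ satisfies $\|\Pi_t\ket0\|=s_{y,t}$. Put $\zeta=e^{\ii\omega}-1$. The operators $G_t=\Id+\zeta\Pi_t$ are unitary, and the amplitude equals $\bra0G_R\cdots G_1\ket0$. Grouping the terms of this product by their first and last projector gives
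\begin{equation}
G_R\cdots G_1=\Id+\zeta\sum_t\Pi_t+\zeta^2\sum_{t<t'}\Pi_{t'}G_{t'-1}\cdots G_{t+1}\Pi_t .
\end{equation}
So the amplitude differs from $1+\zeta\ell_y$ by at most $\omega^2\sum_{t<t'}s_{y,t}s_{y,t'}=\omega^2(\kappa_y^2-\ell_y)/2$. By Taylor's theorem, $|1+\zeta\ell_y-e^{\ii\omega\ell_y}|\le\omega^2(\ell_y+\ell_y^2)/2$. Since $\ell_y\le\kappa_y$, the total error is at most $\omega^2\kappa_y^2\le 4c_y\omega^2/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
We first build a circuit on $n$ qubits that may query any number of bits at once. It treats the blocks in order. For block $J_i$, controlled on the qubits of the earlier blocks being in the basis state $v$, it runs the circuit of Lemma~\ref{lem:bit} for the pair $(c_j(0|v),c_j(1|v))$ and the bit $x_j$ on qubit $j$, simultaneously for all $j\in J_i$. Circuits shorter than the longest one for this block are padded with idle layers. The final state has the form
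\begin{equation}\label{eq:ideal}
\ket{\psi_x(\omega)}=W_RD_R(\omega)W_{R-1}\cdots W_1D_1(\omega)W_0\ket{0^n},\qquad R=O\Big(\ln\frac2\delta\,\sum_i\frac1{a_i}\Big).
\end{equation}
Here the unitaries $W_t$ depend on neither $x$ nor $\omega$, and
\begin{equation}
D_t(\omega)\ket z=e^{\ii\omega|S_t(z)|}(-1)^{\sum_{j\in S_t(z)}x_j}\ket z ,
\end{equation}
where $S_t(z)$ is the set of indices $j$ in the current block that have $z_j=1$ and are not idle in layer $t$.

Fix $x$ with $P(x)\le P$. Once a block has been treated, its qubits are used only as controls. Therefore $\langle x|\psi_x(\omega)\rangle$ is the product of the $n$ amplitudes in~\eqref{eq:bit}, taken with the prices along the path of $x$. Each amplitude has modulus at most $1$, so the errors add. Thus for some $0\le\ell\le(1+\delta)P$,
\begin{equation}\label{eq:phase}
\big|\langle x|\psi_x(\omega)\rangle-e^{\ii\omega\ell}\big|\le\min\Big\{2,\frac{4P}a\omega^2\Big\}\le\sqrt{\frac{8P}{a}}\;|\omega| .
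\end{equation}

Next we describe the $p$-parallel algorithm. For $1\le t\le R$, split $S_t(z)$ into $d_t(z)=\lfloor|S_t(z)|/p\rfloor+1$ possibly empty parts, each of size at most $p$. Put $d_0(z)=0$ and $d_{R+1}(z)=\infty$. The basis states of the algorithm are $\ket{t,d,z}$, where $z\in\{0,1\}^n$, $d$ is an integer, and either $t=0$ and $d\le0$, or $1\le t\le R+1$ and $1\le d\le d_t(z)$. Each step consists of two operations.
\begin{itemize}
\item If $1\le t\le R$, multiply $\ket{t,d,z}$ by $(-1)^{\sum_jx_j}$, where $j$ runs over the $d$-th part of $S_t(z)$. This takes one application of $O_x^{\otimes p}$, with the answer qubits in the state $\ket-$ for the slots in use and $\ket+$ for the others.
\item Apply the map
\begin{equation}
\ket{t,d,z}\mapsto\begin{cases}\ket{t,d+1,z}&\text{if }d<d_t(z),\\ \ket{t+1,1}\otimes W_t\ket z&\text{if }d=d_t(z).\end{cases}
\end{equation}
The images of the basis states are orthonormal, so this is an isometry, and it does not depend on $x$. Only finitely many basis states will be reached, so it can be implemented by a unitary on a finite-dimensional space.
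\end{itemize}
For an integer $L\ge2$, let $g(\tau)=\sqrt{2/L}\,\sin(\pi\tau/L)$ for $1\le\tau\le L$, and let $g(\tau)=0$ for all other integers $\tau$. Then $\|g\|_2=1$ and $\|g-g(\cdot-1)\|_2\le\sqrt2\,\pi/L$. The algorithm starts in the state $\sum_\tau g(\tau)\ket{0,1-\tau,0^n}$, performs $T$ steps, and outputs the result of measuring $z$.

To analyze it, replace each factor $e^{\ii\omega|S_t(z)|}$ in~\eqref{eq:ideal} by $e^{\ii\nu d_t(z)}$, and call the resulting vector $\ket{A(\nu)}=\sum_de^{\ii\nu d}\ket{A_d}$. The coefficient $\ket{A_d}$ is the sum over the computation paths that spend exactly $d$ steps in layers $1,\dots,R$. Since $|d_t(z)-|S_t(z)|/p|\le1$, the vector $\ket{A(\nu)}$ is within distance $R|\nu|$ of $\ket{\psi_x(\nu/p)}$. With $d^*=\lceil\ell/p\rceil$, inequality~\eqref{eq:phase} gives
\begin{equation}\label{eq:delay}
\big|\langle x|A(\nu)\rangle-e^{\ii\nu d^*}\big|\le\Lambda|\nu|,\qquad\text{where }\Lambda=R+1+\frac1p\sqrt{\frac{8P}a}.
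\end{equation}

The component $\tau$ of the initial state enters layer $1$ at step $\tau$. Hence the amplitude with which $\ket x$ enters layer $R+1$ at step $m$ is
\begin{equation}
f(m)=\sum_\tau g(\tau)\langle x|A_{m-\tau}\rangle .
\end{equation}
After $T\ge m$ steps this is the amplitude of $\ket{R+1,T-m+1,x}$. So the success probability is at least $\sum_{m\le T}|f(m)|^2$.

Write $\hat g(\nu)=\sum_\tau g(\tau)e^{\ii\nu\tau}$, so that $\hat f(\nu)=\hat g(\nu)\langle x|A(\nu)\rangle$. On $[-\pi,\pi]$ we have $|\nu|\le\frac\pi2|1-e^{\ii\nu}|$. Parseval's identity and~\eqref{eq:delay} therefore give
\begin{equation}
\|f-g(\cdot-d^*)\|_2\le\frac{\pi\Lambda}2\,\|g-g(\cdot-1)\|_2\le\frac{7\Lambda}L .
\end{equation}
Choose $L=\lceil14\Lambda/\epsilon\rceil$ and $T=\lceil(1+\delta)P/p\rceil+L$. Neither depends on $x$. The unit vector $g(\cdot-d^*)$ is supported on $m\le T$, so the success probability is at least $(1-\epsilon/2)^2\ge1-\epsilon$.
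\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

To use Theorem~\ref{thm:convert} we need a tree with few blocks in which the hidden string has price close to $\sqrt{k(n-k)}$. If bits are read one at a time, we can charge each answer a flat fee plus a multiple of the information it reveals. The information terms then add up to at most $\ln M$. This is the principle behind Vovk's aggregating algorithm~\cite{Vov90}, and it takes the place of the halving order of Heged\H{u}s~\cite{Heg95} used in~\cite{Kot14,Tag21}.

Inside a block this rule is not available, since all prices must be fixed before any bit of the block is seen. We therefore order the coordinates at random, and price each block by averaging the predictions that the one-at-a-time rule made during the preceding block. Such averaging is familiar from online-to-batch conversion~\cite{CCG04}. We let the block sizes grow slowly and then shrink slowly, which makes the first-order loss from this delay cancel.

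The next two lemmas describe the flat fee. For $\beta>0$ define
\begin{equation}
\Psi(\beta)=\max_{0\le q\le1}\Big(\sqrt{q(1-q)}-\beta h(q)\Big)\in\big[0,\tfrac12\big].
\end{equation}

\begin{lemma}\label{lem:price}
Let $0<a\le1/2$ with $a\ge\Psi(\beta)$, and let $q_0,q_1\ge0$ with $q_0+q_1=1$. With the convention $\ln(1/0)=\infty$, the numbers
\begin{equation}
c_y=\min\Big\{a+\beta\ln\frac1{q_y},\ \frac1{4a}\Big\},\qquad y\in\{0,1\},
\end{equation}
form an $a$-admissible pair.
\end{lemma}

\begin{proof}
Both numbers are at least $a$, so we are done if one of them equals $1/(4a)$. Otherwise put $q=c_0/(c_0+c_1)$. Since cross entropy is at least entropy,
\begin{equation}
\frac{2c_0c_1}{c_0+c_1}=(1-q)c_0+qc_1\ge\Psi(\beta)+\beta h(q)\ge\sqrt{q(1-q)}=\frac{\sqrt{c_0c_1}}{c_0+c_1}.
\end{equation}
This gives $c_0c_1\ge1/4$.
\end{proof}

\begin{lemma}\label{lem:beta}
Let $0<\alpha\le1/2$ and $\sigma=\sqrt{\alpha(1-\alpha)}$. There is $\beta>0$ such that $\Psi(\beta)+\beta h(\alpha)=\sigma$ and, for all $N\in[1/3,3]$,
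\begin{equation}
\Psi(\beta/N)=\Omega(\sigma),\qquad N\Psi(\beta/N)\le\Psi(\beta)+\sigma(N-1)+O\big(\sigma(N-1)^2\big).
\end{equation}
The implied constants are absolute.
\end{lemma}

\begin{proof}
By symmetry it suffices to maximize over $q\le1/2$. Write $q=1/(1+e^{2s})$ with $s\ge0$, so that $\sqrt{q(1-q)}=1/(2\cosh s)$. Let $\varphi(s)=\sinh(s)/(2s)$, which increases strictly from $\varphi(0)=1/2$ to infinity. For any $\beta'>0$,
\begin{equation}
\frac{d}{ds}\Big(\sqrt{q(1-q)}-\beta'h(q)\Big)=\frac s{\cosh^2s}\big(\beta'-\varphi(s)\big).
\end{equation}
So the maximum defining $\Psi(\beta')$ is attained where $\varphi(s)=\max\{\beta',1/2\}$. Let $s_1$ correspond to $q=\alpha$, and take $\beta=\varphi(s_1)$. Then $\Psi(\beta)=\sigma-\beta h(\alpha)$.

For $N>0$, let $s_N$ be the maximizer for $\beta'=\beta/N$, and put $\sigma_N=1/(2\cosh s_N)$. We have $|\ln\varphi(s_N)-\ln\varphi(s_1)|\le|\ln N|$. Moreover, for $s>0$,
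\begin{equation}
0\le(\ln\cosh s)'=\tanh s\le3\Big(\coth s-\frac1s\Big)=3(\ln\varphi(s))' .
\end{equation}
Indeed, with $u=2s$ the second inequality reads $3\sinh u\le u(2+\cosh u)$, and this holds term by term in the Taylor series. It follows that
\begin{equation}\label{eq:sigmaN}
|\ln(\sigma_N/\sigma)|\le3|\ln N| .
\end{equation}

Put $\Phi(N)=N\Psi(\beta/N)=\max_q\big(N\sqrt{q(1-q)}-\beta h(q)\big)\ge0$. Evaluating the expression for $\Phi(N')$ at the maximizer for $N''$ shows that $\Phi(N')\ge\Phi(N'')+(N'-N'')\sigma_{N''}$. The choice $(N',N'')=(N,N/2)$ gives $\Psi(\beta/N)\ge\sigma_{N/2}/2$. The choice $(N',N'')=(1,N)$ gives $\Phi(N)\le\Psi(\beta)+(N-1)\sigma_N$. For $N\in[1/3,3]$, inequality~\eqref{eq:sigmaN} implies $\sigma_{N/2}=\Omega(\sigma)$ and $|\sigma_N-\sigma|=O(\sigma|N-1|)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
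Implied constants in this proof depend at most on $\epsilon$. If $p>n/2$, two steps suffice to read all of $x$. The only property of $C$ that we will use is $\ln|C|\le nh(k/n)$. So if $k<p\le n/2$ we may increase $k$ to $p$, for which the claimed bound is $O(\sqrt{n/p})$. From now on $p\le k\le n/2$.

Let $\sigma$ and $\beta$ be given by Lemma~\ref{lem:beta} for $\alpha=k/n$, and put $\delta=\sqrt{p/k}$ and $\eta=\sqrt\delta$. Then $\sigma n=\sqrt{k(n-k)}$ and
\begin{equation}\label{eq:scale}
\sigma\delta n\le\sqrt{np}\le\sqrt2\,\sigma\delta n .
\end{equation}
In particular, $\sqrt{np}$ is both $O(\sigma n)$ and $O(\delta n)$.

\emph{The block sizes.} We index the blocks by $-I\le i\le I$, where $I=\lceil\eta^{-1}\ln(n/p)\rceil\ge1$. Since $\eta^{-1}\le(n/p)^{1/4}$, we have $pI=O(\sqrt{np})$. Define
\begin{equation}
\tilde b_i=n\tanh(\eta/2)\,e^{-\eta|i|},\qquad b_i=\lceil\tilde b_i\rceil+p,\qquad n'=\sum_{|i|\le I}b_i .
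\end{equation}
The sum of $\tilde b_i$ over all integers $i$ is $n$, and the terms with $|i|>I$ contribute at most $ne^{-\eta I}\le p$. Hence $n\le n'\le n+O(\sqrt{np})$. Also $b_{-I}=b_I\le2p$. We pad all strings of $C$ with zeros to length $n'$. Queries to the added coordinates need no oracle.

For $-I\le i<I$ let $N_i=b_{i+1}/b_i$. Sums over $i$ below have this range. Consecutive values of $\tilde b_i$ differ by a factor $e^{\eta}<3$. So $N_i\in[1/3,3]$ and $|b_{i+1}-b_i|\le2\eta b_i+1$. Therefore
\begin{equation}\label{eq:N}
\sum_ib_i(N_i-1)=b_I-b_{-I}=0,\qquad \sum_ib_i(N_i-1)^2\le\sum_i(8\delta b_i+2)=O(\delta n).
\end{equation}

\emph{The floors.} Put $\xi_i=\sqrt{p/n}\,e^{\eta|i|/2}$, which is less than $2$ for $|i|\le I$. Let
\begin{equation}
a_{-I}=\tfrac12,\qquad a_{i+1}=\min\big\{\tfrac12,\ \Psi(\beta/N_i)+\xi_i\big\}.
\end{equation}
Then $a_{i+1}\ge\Psi(\beta/N_i)=\Omega(\sigma)$ and $a_{i+1}\ge\xi_i/4$. By~\eqref{eq:scale} we have $1/\sigma=O(\delta\sqrt{n/p})$, so
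\begin{equation}
\frac1{a_{i+1}}=O\Big(\sqrt{n/p}\,\min\{\delta,e^{-\eta|i|/2}\}\Big)=O\Big(\sqrt{n/p}\;\delta^{3/4}e^{-\eta|i|/8}\Big).
\end{equation}
The geometric series sums to $O(1/\eta)=O(\delta^{-1/2})$, and $1/a_{-I}\le1/a_{-I+1}$. Thus
\begin{equation}\label{eq:rounds}
\ln\frac2\delta\,\Big(\frac1{a_{-I}}+\sum_i\frac1{a_{i+1}}\Big)=O\Big(\sqrt{n/p}\;\delta^{1/4}\ln\frac2\delta\Big)=O\big(\sqrt{n/p}\big).
\end{equation}
We also have
\begin{equation}\label{eq:xi}
\sum_ib_i\xi_i\le\sqrt{np}\;\frac{\tanh(\eta/2)}{\tanh(\eta/4)}+4I(p+1)=O(\sqrt{np}).
\end{equation}

\emph{The prices.} Cut $\{1,\dots,n'\}$ into consecutive intervals $B_{-I},\dots,B_I$ of sizes $b_{-I},\dots,b_I$. Choose a uniformly random permutation $\pi$ of $[n']$, and take $J_i=\pi(B_i)$ as the blocks. For $x\in C$, let $C_m$ be the set of strings in $C$ that agree with $x$ at $\pi(1),\dots,\pi(m-1)$. For $m\in B_i$ with $i<I$, and for $j\in[n']$ and $y\in\{0,1\}$, define
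\begin{equation}
\gamma_m(j,y)=\min\left\{a_{i+1}+\frac\beta{N_i}\ln\frac{|C_m|}{|\{z\in C_m:z_j=y\}|},\ \frac1{4a_{i+1}}\right\}.
\end{equation}
This depends on $x$ only through its restriction $v$ to $J_{-I}\cup\dots\cup J_i$. So for $j\in J_{i+1}$ we may set
\begin{equation}
c_j(y|v)=\frac1{b_i}\sum_{m\in B_i}\gamma_m(j,y).
\end{equation}
These pairs are $a_{i+1}$-admissible, by Lemma~\ref{lem:price} and convexity. In the first block, and at nodes $v$ that agree with no member of $C$, we use the prices $(\frac12,\frac12)$. This defines a priced decision tree for each $\pi$.

Fix $x\in C$ and write $f_m(j)=\gamma_m(j,x_j)$. The function $f_m$ is determined by $\pi(1),\dots,\pi(m-1)$. It satisfies $0\le f_m\le F$, where $F=\max_i1/(4a_{i+1})=O(1/\sigma)$. We compare the price of $x$,
\begin{equation}
P(x)=\frac{b_{-I}}2+\sum_i\sum_{m\in B_i}\frac1{b_i}\sum_{s\in B_{i+1}}f_m(\pi(s)),
\end{equation}
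with the one-at-a-time quantity
\begin{equation}
P'=\sum_i\sum_{m\in B_i}N_i\,f_m(\pi(m)).
\end{equation}
For $m\in B_i$ we have $N_if_m(\pi(m))\le N_ia_{i+1}+\beta\ln(|C_m|/|C_{m+1}|)$, and the logarithms telescope. Using Lemma~\ref{lem:beta} with~\eqref{eq:scale}, \eqref{eq:N} and~\eqref{eq:xi}, we find that for every $\pi$,
\begin{align}
P'&\le\beta\ln|C|+\sum_ib_iN_i\Psi(\beta/N_i)+3\sum_ib_i\xi_i\nonumber\\
&\le\beta nh(k/n)+n'\Psi(\beta)+O(\sigma\delta n)+O(\sqrt{np})\;=\;\sigma n+O(\sqrt{np}).\label{eq:Pprime}
\end{align}

\emph{Concentration.} For $m\in B_i$ with $i<I$, put $\lambda_{m,m}=-N_i$, put $\lambda_{m,s}=1/b_i$ for $s\in B_{i+1}$, and put $\lambda_{m,s}=0$ otherwise. Then
\begin{equation}
P(x)-P'-\frac{b_{-I}}2=\sum_mY_m,\qquad\text{where }Y_m=\sum_{s\ge m}\lambda_{m,s}f_m(\pi(s)).
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:lambda}
\sum_s\lambda_{m,s}=0,\qquad\sum_s|\lambda_{m,s}|\le6,\qquad\sum_m|\lambda_{m,s}|\le4 .
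\end{equation}

Let $m\le m'$, and let $\E'$ denote expectation conditioned on $\pi(1),\dots,\pi(m'-1)$. The conditioning fixes $f_m$ and $f_{m'}$, and it leaves the variables $\pi(s)$ with $s\ge m'$ exchangeable. Hence $\E'Y_{m'}=0$, and the terms of $Y_m$ with $s<m'$ contribute nothing to $\E'[Y_mY_{m'}]$. For $s,s'\ge m'$, the quantity $\E'[f_m(\pi(s))f_{m'}(\pi(s'))]$ takes one value $\mu_=$ when $s=s'$ and one value $\mu_{\ne}$ when $s\ne s'$. Both values lie between $0$ and $F\,\E'f_{m'}(\pi(m'))$. Since $\sum_{s'}\lambda_{m',s'}=0$,
\begin{equation}
\big|\E'[Y_mY_{m'}]\big|=\Big|(\mu_=-\mu_{\ne})\sum_{s}\lambda_{m,s}\lambda_{m',s}\Big|\le F\;\E'f_{m'}(\pi(m'))\sum_s|\lambda_{m,s}||\lambda_{m',s}| .
\end{equation}
We take expectations and sum over $m\le m'$. By~\eqref{eq:lambda}, $N_i\ge1/3$ and~\eqref{eq:Pprime},
\begin{equation}
\E\Big(\sum_mY_m\Big)^2\le48F\sum_{m'}\E f_{m'}(\pi(m'))\le144F\;\E P'=O(1/\sigma)\cdot O(\sigma n)=O(n).
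\end{equation}
Also $b_{-I}/2\le p\le\sqrt{np}$. By Chebyshev's inequality there is a number $P=\sigma n+O(\sqrt{np})$, independent of $x$, such that $P(x)\le P$ with probability at least $1-\epsilon/2$ over $\pi$.

\emph{The algorithm.} We sample $\pi$ and run the algorithm of Theorem~\ref{thm:convert} with parameters $P$, $\delta$ and $\epsilon/2$. Every $x\in C$ is identified with probability at least $1-\epsilon$. All floors are $\Omega(\sigma)$, and $P=O(\sigma n)$. So by~\eqref{eq:scale} and~\eqref{eq:rounds}, the number of steps is at most
\begin{equation}
\frac{(1+\delta)\big(\sigma n+O(\sqrt{np})\big)}p+O\Big(\frac{\sqrt n}p+\sqrt{\frac np}\Big)=\frac{\sqrt{k(n-k)}}p+O\Big(\sqrt{\frac np}\Big),
\end{equation}
as claimed.
\end{proof}

For the lower bound we keep the input in a quantum register, as in the adversary method~\cite{Amb02}, and track the adjacency operator of the hypercube on that register. The next lemma is a version of the bound of~\cite{FGGS99} for biased bits.

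\begin{lemma}\label{lem:lower}
Let the bits of $x\in\{0,1\}^n$ be independent, each equal to $1$ with probability $\alpha$, and let $\lambda>0$. An algorithm that makes $T\le n\sqrt{\alpha(1-\alpha)}-2\lambda\sqrt n$ queries outputs $x$ with probability at most $4e^{-2\lambda^2}$.
\end{lemma}

\begin{proof}
Prepare an input register in the state $(\sqrt{1-\alpha}\ket0+\sqrt\alpha\ket1)^{\otimes n}$, and let it control the oracle. Let $\Gamma=\sum_jX_j$ be the sum of the Pauli $X$ operators on this register. When the answer qubit is written in the basis $\ket\pm$, a query to index $j$ acts on the input register as the identity or as a Pauli $Z$ on qubit $j$. So a query changes the eigenvalue of $\Gamma$ by at most $2$. All other operations commute with $\Gamma$.

In the initial state, $\Gamma$ is distributed as a sum of $n$ independent signs with total mean $2n\sqrt{\alpha(1-\alpha)}$. By Hoeffding's inequality, the component with eigenvalues below $2n\sqrt{\alpha(1-\alpha)}-2\lambda\sqrt n$ has norm at most $e^{-\lambda^2}$. After $T$ queries, the other component lies in the range of the projector $\Pi$ onto eigenvalues at least $2\lambda\sqrt n$.

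Success is described by the projector $\Pi_{\rm ok}=\sum_x\ket x\bra x\otimes\ket x\bra x$ on the input and output registers, and $\|\Pi_{\rm ok}\Pi\|=\max_x\|\Pi\ket x\|$. In any basis state $\ket x$, the observable $\Gamma$ is a sum of $n$ independent uniform signs. So $\|\Pi\ket x\|\le e^{-\lambda^2}$, again by Hoeffding's inequality. The successful part of the final state therefore has norm at most $2e^{-\lambda^2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
A step can be simulated by $p$ ordinary queries, so it suffices to prove the lower bound in~\eqref{eq:main} for $p=1$. It is trivial for $k\le4$ once $K\ge2$, so assume $k>4$. There are at most $e^{nh(k/n)}=M$ strings of Hamming weight at most $k$. Let $C$ be a set of size $M$ that contains all of them.

Put $k'=(\sqrt k-2)^2$, and draw $x$ as in Lemma~\ref{lem:lower} with $\alpha=k'/n$. The weight of $x$ has mean $k'\le k-2\sqrt k$ and variance at most $k$. By Chebyshev's inequality, $x\in C$ with probability at least $3/4$. So an algorithm for $\OIP(C)$ with error $\epsilon$ outputs $x$ with probability at least $\frac34(1-\epsilon)$. Choose $\lambda$ with $4e^{-2\lambda^2}<\frac34(1-\epsilon)$. By Lemma~\ref{lem:lower}, the number of queries exceeds
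\begin{equation}
\sqrt{k'(n-k')}-2\lambda\sqrt n\ge\sqrt{k(n-k)}-(2+2\lambda)\sqrt n .
\end{equation}

For the last assertion, write $T=Q^{p\|}(\OIP(M,n))$. Since $M>n$, a set of size $M$ can contain all strings of weight one. Zalka's bound~\cite{Zal99} then gives $T=\Omega(\sqrt{n/p})$. Together with~\eqref{eq:main}, this yields $\sqrt{k(n-k)}/p\le T+K\sqrt n/p=O(T)$. As $n-k\ge n/2$, we conclude that $T=\Omega(\sqrt{kn}/p+\sqrt{n/p})$, which matches the upper bound.
\end{proof}

As an example, let $C$ be the Hamming ball of integer radius $k$, where $p\le k\le n/2$. Here a single block suffices, with the constant prices $c_0=\frac12\sqrt{k/(n-k)}$ and $c_1=\frac12\sqrt{(n-k)/k}$. Every member of $C$ has price at most $(n-k)c_0+kc_1=\sqrt{k(n-k)}$. Theorem~\ref{thm:convert} with $a=c_0$ and $\delta=\sqrt{p/k}$ then finds all marked items in $\sqrt{k(n-k)}/p+O(\sqrt{n/p})$ steps, without the logarithmic factor in the algorithm of~\cite{GR04}.

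Theorem~\ref{thm:main} says that, up to the additive term, no set of at most $e^{nh(k/n)}$ strings is harder to identify than this ball. This is an algorithmic counterpart of the fact that Hamming balls asymptotically maximize the largest eigenvalue among subgraphs of the hypercube of a given size, in a wide range of radii~\cite{Sam08,BLL18}. Our bounds concern queries only, and we make no claim about gate complexity. The leading constant in the range $p=\Omega(k)$ remains open.

\end{document}
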